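# Order-by-order generation of random fields and the geometry of field space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bjorkmo and Marsh showed that the Taylor coefficients of a Gaussian random field with squared exponential covariance can be generated from independent random numbers, one order after another, around any point and in any orthonormal frame. We find all smooth, non-degenerate random fields with this property, on all manifolds of dimension $d\ge2$. No Gaussianity, symmetry, analyticity or background metric is assumed, and two frames at each point suffice. The field must be Gaussian, the metric that it induces must have constant curvature $\kappa$ with $\kappa\le0$ or $1/\kappa\in\mathbb N$, and its correlation function is locally $\cos(\sqrt\kappa\,r)^{1/\kappa}$. For $d\ge3$, any two consecutive non-degenerate orders already force constant curvature. On surfaces, the orders up to four force it and the orders up to three do not. As an application, we extend the method to random potentials on hyperbolic field spaces.

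## 1 Introduction

The derivatives of a random field at a point are in general strongly correlated, which makes them expensive to sample in high dimension. In [1], Bjorkmo and Marsh found an exception. For the Gaussian random field (GRF) on $\mathbb R^d$ with covariance $e^{-|x-y|^2/2}$, the derivatives of each order become independent once the lower orders are known:
$$
\mathrm{Cov}\big[\partial^\alpha f,\partial^\beta f\,\big|\,\text{lower orders}\big]=\alpha!\,\delta_{\alpha\beta},\qquad |\alpha|=|\beta|. \tag{1.1}
$$
This identity holds at every point and in every orthonormal frame. The freedom to rotate is used in their study of inflation with many fields [1, 2], which works in the eigenbasis of the Hessian.

Reference [1] leaves open whether other covariance functions behave in this way. The question makes sense well beyond stationary fields on $\mathbb R^d$, because the left-hand side of (1.1) is a *tensor*: a change of coordinates alters a derivative only by a linear transformation and by terms of lower order. We may therefore ask: *i)* which random fields, on which manifolds, can be generated order by order; *ii)* how many orders does it take before the geometry is fixed?

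We answer the first question completely. Up to a change of coordinates and a deterministic amplitude, the only correlation functions are
$$
C_\kappa(r)=\begin{cases}
\cosh(\sqrt{-\kappa}\,r)^{1/\kappa}&\kappa<0,\\
e^{-r^2/2}&\kappa=0,\\
\cos(r/\sqrt N)^N&\kappa=1/N,\quad N=1,2,\dots,
\end{cases}\tag{1.2}
$$
where $r$ is the distance in a space of constant curvature $\kappa$. The answer to the second question depends on the dimension, and surfaces turn out to be exceptional.

The three families are themselves known. The last two are the Bargmann–Fock field and Kostlan's random polynomials [3, 4]. The positivity of the first follows from work of Faraut and Harzallah [5]; see also [6]. They are real counterparts of the three invariant Gaussian analytic functions [7], and of Calabi's embeddings of complex space forms [8].

The earlier characterisations that we know of all start from a symmetry. Kostlan's ensemble is the only orthogonally invariant Gaussian form with independent coefficients [3], and the squared exponential is the only isotropic kernel that factorises [9]. Invariance together with independence forces Gaussianity for fields on the sphere [10] and for a single symmetric tensor [11]. Here the symmetry is a conclusion, as is the space on which it acts. Our tools are the induced metric of Adler and Taylor [12] and the classical Gauss and Codazzi equations for higher fundamental forms [13].

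In §2 we state the results, examine the fields (1.2), and give the proofs. In §3 we draw consequences for random potentials, and §4 lists what remains open.

## 2 A classification of the fields that can be generated order by order

Let $M$ be a connected manifold of dimension $d\ge2$. Let $f$ be a real, centred random field on $M$ that is infinitely differentiable in mean square. We assume that $f,\partial_1f,\dots,\partial_df$ are linearly independent at each point, and write $\langle\cdot\rangle$ for expectation.

The *innovation* $R_\alpha(x)$ is $\partial^\alpha f(x)$ minus its orthogonal projection, in $L^2$, onto the derivatives of order less than $|\alpha|$ at $x$. In particular $R_0=f$. For a GRF, the covariance of the innovations is the conditional covariance in (1.1).

The innovations of each order form a symmetric tensor. Multiplying $f$ by a positive function multiplies them all by that function. We can thus divide $f$ by its standard deviation, and we assume $\langle f^2\rangle=1$ unless stated otherwise. The induced metric is $g_{ab}=\langle\partial_af\,\partial_bf\rangle$.

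A *frame* at $x$ is an orthonormal basis of $T_xM$. It is *good* if all the $R_\alpha(x)$, expressed in that frame, are mutually independent. Orthonormality is no restriction, since independence at first order forces a basis to be orthogonal. Two frames are *unrelated* if no subspace other than $0$ and $T_xM$ is spanned both by vectors of the first and by vectors of the second. A generic pair is unrelated.

Let $M_\kappa$ be the simply connected complete space of curvature $\kappa$, except that for $\kappa=1/N$ with $N$ even we identify antipodal points. Let $F_\kappa$ be the GRF on $M_\kappa$ with covariance (1.2).

**Theorem 1.** *The following are equivalent.*

*(a) Every point of $M$ has two unrelated good frames.*

*(b) Every frame at every point is good.*

*(c) There are $\kappa\in(-\infty,0]\cup\{1,\frac12,\frac13,\dots\}$ and a local isometry $\psi:(M,g)\to M_\kappa$ such that $f$ has the law of $F_\kappa\circ\psi$.*

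*In that case, for $|\alpha|=|\beta|=n$,*
$$
\langle R_\alpha R_\beta\rangle=b_n\,\alpha!\,\delta_{\alpha\beta},\qquad b_n=\prod_{j=0}^{n-1}(1-j\kappa).\tag{2.1}
$$

The frames in (a) need not vary continuously. For the second question, call the order $n$ *isotropic* for a Riemannian metric $\gamma$ if, at every point and in $\gamma$-orthonormal frames,
$$
\langle R_\alpha R_\beta\rangle=c_n(x)\,\alpha!\,\delta_{\alpha\beta},\qquad|\alpha|=|\beta|=n,
$$
for some function $c_n\ge0$. We will see that this only asks for the covariance to be diagonal in two unrelated frames.

**Theorem 2.**

*(i) Let $d\ge3$ and $n\ge1$, and let the derivatives of order at most $n+1$ be linearly independent at every point. Suppose that the orders $n$ and $n+1$ are isotropic for a smooth metric $\gamma$. Then $\gamma$ is conformal to $g$, the metric $g$ has constant curvature $\kappa$, and (2.1) holds at all orders up to $n+1$.*

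*(ii) If $d=2$ and the orders $2,3,4$ are isotropic for $g$, then $g$ has constant curvature.*

*(iii) There is a GRF on a surface for which the orders $2$ and $3$ are isotropic for $g$, with $c_2,c_3>0$, and $g$ does not have constant curvature.*

### 2.1 Motivational example

Around any point of a space of constant curvature $\kappa$, we use the projective coordinates
$$
x=v\,\frac{\tan(\sqrt\kappa\,|v|)}{\sqrt\kappa\,|v|},\tag{2.2}
$$
where $v$ are geodesic normal coordinates. Formulas at $\kappa=0$ are understood as limits. The distance $r$ between $x$ and $y$ satisfies
$$
\cos(\sqrt\kappa\,r)=\frac{1+\kappa\,x\cdot y}{\sqrt{(1+\kappa|x|^2)(1+\kappa|y|^2)}}.
$$
With $w(x)=(1+\kappa|x|^2)^{-1/(2\kappa)}$, the binomial series gives
$$
\cos(\sqrt\kappa\,r)^{1/\kappa}=w(x)w(y)\sum_\alpha\frac{b_{|\alpha|}}{\alpha!}\,x^\alpha y^\alpha.\tag{2.3}
$$
Near the diagonal this defines a function $C_\kappa$ for every real $\kappa$. All the $b_n$ are non-negative exactly when $\kappa\le0$ or $1/\kappa\in\mathbb N$. In that case
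$$
F_\kappa(x)=w(x)\sum_\alpha\sqrt{\frac{b_{|\alpha|}}{\alpha!}}\;Z_\alpha\,x^\alpha,\tag{2.4}
$$
with independent standard normal $Z_\alpha$. The innovations at the origin are thus $R_\alpha=\sqrt{b_{|\alpha|}\alpha!}\,Z_\alpha$. For instance, for $d=2$ their covariance at fourth order is
$$
(1-\kappa)(1-2\kappa)(1-3\kappa)\,\mathrm{diag}(24,6,4,6,24),
$$
which at $\kappa=0$ is the matrix computed in [1].

The origin and the frame were arbitrary. So (c) implies (b) and (2.1), and (b) clearly implies (a).

### 2.2 All orders proof

We now show that (a) implies (c). Theorem 2(ii) is proved along the way.

#### Additional notation

We identify symmetric tensors of rank $k$ with homogeneous polynomials of degree $k$ in variables $\xi_a$, one for each frame vector $e_a$. The inner product $(\xi^\alpha,\xi^\beta)=\alpha!\,\delta_{\alpha\beta}$ does not depend on the frame. The adjoint of multiplication by $\xi_a$ is $\xi_a^*=\partial/\partial\xi_a$.

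Put $R(\xi^\alpha)=R_\alpha$, and define a symmetric operator $G_k$ on polynomials of degree $k$ by $\langle R(P)R(P')\rangle=(G_kP,P')$. The order $k$ is isotropic precisely when $G_k$ is a scalar.

Suppose that the derivatives up to order $k$ are linearly independent on an open set, and let $P$ be a tensor field of rank $k$ there. Then
$$
e_aR(P)=R\big(\xi_aP+\mathcal D_aP-G_{k-1}^{-1}\xi_a^*G_kP\big),\tag{2.5}
$$
where $\mathcal D$ is a connection on tensors of rank $k$ that preserves the form $(G_k\cdot,\cdot)$. Indeed, the component of order $k+1$ comes from the definition of $R$, and the component of order $k$ defines $\mathcal D$. The lower components follow by differentiating $\langle R(P)R(P')\rangle=0$ for $P'$ of lower rank. The innovations of order $k+1$ are also smooth, and the same argument gives the component of order $k$ of their derivatives, even if $G_{k+1}$ is singular.

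Mixed partial derivatives of $R(P)$ commute. We call the part of this identity that raises the order by one the *Codazzi equation*, and the part that preserves the order the *Gauss equation*.

We will use the following classical fact:

**(U)** *Let $T_a$ be operators on tensors of rank $k$, skew for some inner product. If $T_a\xi_b=T_b\xi_a$ on rank $k-1$, then $T=0$.*

To see this, note that $(T_z\,u_1\cdots u_k,\;v_1\cdots v_k)$ is symmetric in the vectors $z,u_1,\dots,u_k$. By skewness it is also symmetric in $z,v_1,\dots,v_k$. It is therefore totally symmetric, and skewness makes it zero.

By (U), $\mathcal D$ at order $k$ is the only connection that preserves $G_k$ and satisfies the Codazzi equation with $\mathcal D$ at order $k-1$.

#### From two frames to all frames

Suppose that $G_n$ is diagonal in two unrelated frames at a point. Every $d\times d$ matrix acts on polynomials as a derivation, with the matrix unit $E_{ab}$ acting as $\xi_a\xi_b^*$. The matrices whose action commutes with $G_n$ form a Lie algebra $\mathfrak l$, closed under transposition. It contains the projectors onto the axes of both frames.

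Work in the first frame. Since $\mathfrak l$ contains the diagonal matrices, it is spanned by the matrix units that it contains. The relation $E_{ab}\in\mathfrak l$ is an equivalence relation on indices, so $\mathfrak l$ consists of all block-diagonal matrices for some partition. A rank-one projector is block-diagonal only if its axis lies in one block. Each block is thus spanned by vectors of the second frame, and there can be only one block.

The diagonal operator $G_n$ therefore commutes with every $\xi_a\xi_b^*$, and so it is a scalar. Under (a), every order is isotropic for $g$, with $c_0=c_1=1$.

#### The second order: three or more dimensions

The field $f$ is an isometric immersion of $(M,g)$ into the unit sphere of $L^2$. Its second fundamental form is the second-order innovation. By the usual Gauss equation, the sectional curvature of the plane spanned by $e_a$ and $e_b$ is
$$
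1+\langle R(\xi_a^2)R(\xi_b^2)\rangle-\langle R(\xi_a\xi_b)^2\rangle=1-c_2(x).\tag{2.6}
$$
This does not depend on the plane. For $d\ge3$ it is constant by Schur's theorem.

#### From the second to the fourth order: surfaces

Let $d=2$, let the orders $2,3,4$ be isotropic, and suppose that $dc_2\ne0$ on some open set. There $c_2>0$, because $c_2$ is non-negative. We will reach a contradiction.

Take an isothermal coordinate $z$, and let $\Phi_{pq}=\overline{\Phi_{qp}}$ be the innovation of $\partial^p\bar\partial^qf$. Put $r_0=g(\partial,\bar\partial)$ and $n=p+q$. Isotropy says that the only non-zero pairings at order $n$ are
$$
\langle\Phi_{pq}\Phi_{qp}\rangle=c_n\,r_0^n\,p!\,q!.\tag{2.7}
$$
Define $r_n$, $\rho$, $X$ and $Y$ by
$$
r_n=r_0\,\frac{c_{n+1}}{c_n},\qquad\rho=\partial\ln r_0,\qquad4X=\partial\ln c_2,\qquad6X+3Y=\partial\ln c_3.
$$
The quantities $Y$ and $r_3$, and all statements with $n=3$, are used only where $c_3>0$. We claim that for $n\le3$, equation (2.5) reads
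$$
\begin{aligned}
\partial\Phi_{pq}&=\Phi_{p+1,q}+A_{pq}\Phi_{pq}+\overline{B_{qp}}\,\Phi_{p+1,q-1}-q\,r_{n-1}\Phi_{p,q-1},\\
\bar\partial\Phi_{pq}&=\Phi_{p,q+1}+\overline{A_{qp}}\,\Phi_{pq}+B_{pq}\Phi_{p-1,q+1}-p\,r_{n-1}\Phi_{p-1,q}.
\end{aligned}\tag{2.8}
$$
Here $A_{pq}=p\rho$ and $B_{pq}=0$ for $n\le1$, and the other coefficients are:

| $pq$ | $20$ | $11$ | $02$ | $30$ | $21$ | $12$ | $03$ |
|---|---|---|---|---|---|---|---|
| $A_{pq}-p\rho$ | $5X$ | $2X$ | $-X$ | $7X+4Y$ | $3X+3Y$ | $3X$ | $-X-Y$ |
| $B_{pq}$ | $2X$ | $-X$ | $0$ | $3Y$ | $0$ | $-Y$ | $0$ |

Indeed, a connection of the form (2.8) preserves (2.7) when
$$
A_{pq}+A_{qp}=\partial\ln(c_nr_0^n),\qquad(q+1)B_{pq}+p\,B_{q+1,p-1}=0,
$$
and it satisfies the Codazzi equation when
$$
A_{p,q+1}-A_{pq}=B_{p+1,q}-B_{pq}.
$$
The table satisfies these relations, so (U) proves the claim.

The Gauss equation at order $n$ uses isotropy at order $n+1$. Comparing the coefficients of $\Phi_{p-1,q+1}$ and $\Phi_{pq}$ in $\partial\bar\partial\Phi_{pq}=\bar\partial\partial\Phi_{pq}$, we find
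$$
\begin{aligned}
\partial B_{pq}&=(A_{pq}-A_{p-1,q+1})\,B_{pq},\\
(p-q)(r_n-r_{n-1})&=\bar\partial A_{pq}-\partial\overline{A_{qp}}+\overline{B_{qp}}\,B_{p+1,q-1}-B_{pq}\overline{B_{q+1,p-1}}.
\end{aligned}
$$
The coefficients of $\Phi_{p+1,q-1}$ give the conjugates of the first line. For $n\le2$, these equations are equivalent to
$$
\partial X=(\rho+3X)X,\qquad r_1-r_0=\bar\partial\rho,\qquad r_2-r_1=\bar\partial\rho+3\bar\partial X+|X|^2.\tag{2.9}
$$
For $(p,q)=(3,0)$, the first line gives
$$
\partial Y=(\rho+4X+Y)\,Y.\tag{2.10}
$$

We first solve (2.9). Put $t=c_2^{-3/4}$, so that $X=-\partial t/(3t)$. The first equation says that $\partial(\partial t/r_0)=0$. Hence $(\bar\partial t/r_0)\,\partial$ is a non-vanishing holomorphic vector field, and we choose $z$ so that it equals $\partial$.

Then $\partial t=\bar\partial t=r_0$. So $t$ depends only on $s=z+\bar z$, and $r_0=dt/ds$ is a function $\varphi(t)$. On functions of $t$ we have $\partial=\bar\partial=\varphi\,d/dt$, and therefore $\rho=\varphi'$ and $X=-\varphi/(3t)$. The other two equations in (2.9) become
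$$
\varphi''=t^{-4/3}-1,\qquad\frac{c_3}{c_2}=2t^{-4/3}-1-\frac{\varphi'}t+\frac{10\,\varphi}{9t^2}.
$$
Their solution, with constants $a_0$ and $a_1$, is
$$
\varphi=a_0+a_1t-\tfrac12t^2-\tfrac92t^{2/3},\qquad\frac{c_3}{c_2}=\frac{Q(t)}{9t^2},\qquad Q(t)=10a_0+a_1t-5t^2.\tag{2.11}
$$

Since $Q$ has at most two zeros, $c_3>0$ on a smaller open set, and (2.10) applies there. We have $Y=-\varphi u'/u$ with $u=(t^{4/3}/Q)^{1/3}$. Equation (2.10) becomes $u''=-4u'/(3t)$, so $u=k_1+k_2t^{-1/3}$ for constants $k_1,k_2$. With $\zeta=t^{1/3}$, this means that
$$
Q(\zeta^3)\,(k_1\zeta+k_2)^3=\zeta^7
$$
on an interval. The left-hand side is zero or a polynomial of degree $6$ or $9$, which is a contradiction.

Thus $c_2$ is constant, and by (2.6) so is the curvature. This proves Theorem 2(ii).

#### Proof by induction

In every dimension, $g$ now has constant curvature $\kappa$. Let $C$ be the covariance of $f$, and put $\Delta=C-C_\kappa$ near the diagonal of $M\times M$. We show that all derivatives of $\Delta$ vanish on the diagonal, starting from $\Delta(x,x)=0$.

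Suppose that those of order less than $m$ vanish there. Differentiating along the diagonal gives
$$
\partial_x^\alpha\partial_y^\beta\Delta=(-1)^{|\beta|}\,\partial_x^{\alpha+\beta}\Delta\qquad\text{for }x=y,\quad|\alpha|+|\beta|=m.
$$
If $m$ is odd, the symmetry $\Delta(x,y)=\Delta(y,x)$ makes all these derivatives zero.

If $m=2k$, use the coordinates (2.2) centred at an arbitrary point. By (2.3) and the induction hypothesis, the derivatives of $f/w$ of order $k$ at the origin are orthogonal to those of lower order. They are therefore the innovations, and
$$
(c_k-b_k)\,\alpha!\,\delta_{\alpha\beta}=(-1)^k\,\partial_x^{\alpha+\beta}\Delta,\qquad|\alpha|=|\beta|=k.\tag{2.12}
$$
For $k=1$ we have $c_1=b_1=1$. For $k\ge2$, compare the pair $\alpha=\beta=(k-1,1,0,\dots)$ with the pair $\alpha=(k,0,\dots)$, $\beta=(k-2,2,0,\dots)$. The right-hand side of (2.12) is the same for both, and the left-hand side vanishes for the second. Hence $c_k=b_k$, and all derivatives of order $2k$ vanish.

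This completes the induction. Note that $c_k=b_k$ used isotropy only up to order $k$. Since every $c_k$ is non-negative, we conclude that $\kappa\le0$ or $1/\kappa\in\mathbb N$.

#### From the diagonal to the whole manifold

The charts (2.2) form an analytic atlas on $M$. In such a chart, Cauchy's estimates for $C_\kappa$ give, locally uniformly,
$$
\langle(\partial^\alpha f(x))^2\rangle=\partial_x^\alpha\partial_y^\alpha C_\kappa\big|_{y=x}\le\big(K^{|\alpha|+1}\alpha!\big)^2
$$
for some constant $K$. By Taylor's theorem, $f$ is real analytic as a map into $L^2$. Hence $C$ is analytic, and it equals $C_\kappa$ near the diagonal.

Let $\pi:\widetilde M\to M$ be the universal cover. Since the curvature is constant, there is a local isometry $\tilde\psi:\widetilde M\to M_\kappa$, the developing map. The analytic functions $C(\pi x,\pi y)$ and $C_\kappa(\tilde\psi x,\tilde\psi y)$ agree near the diagonal, and so on all of $\widetilde M\times\widetilde M$.

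If $\pi x=\pi y$, their common value is $1$. On $M_\kappa$, only coincident points have correlation $1$. Thus $\tilde\psi$ descends to a local isometry $\psi:M\to M_\kappa$, and $f$ has the covariance of $F_\kappa\circ\psi$.

#### Gaussianity

We use the Darmois–Skitovich theorem [14]: if $Z_1,\dots,Z_m$ are independent, and the linear forms $\sum u_jZ_j$ and $\sum v_jZ_j$ are independent, then every $Z_j$ with $u_jv_j\neq0$ is Gaussian.

Fix a point $x_0$ and an order $n\ge1$ with $b_n>0$; if $b_n=0$, the innovations of that order vanish. The normalised innovations in the two good frames are related by an orthogonal matrix. If a column of this matrix had a single non-zero entry, a monomial in the first frame would be proportional to a monomial in the second. By unique factorisation the frames would then share an axis, which is excluded. So each $R_\alpha(x_0)$ enters two independent linear forms, and is Gaussian.

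It remains to treat $R_0(x_0)=f(x_0)$. In the chart (2.2) given by a good frame at $x_0$, analyticity gives
$$
f(y)=w(y)f(x_0)+w(y)\sum_{\alpha\ne0}R_\alpha(x_0)\,\frac{y^\alpha}{\alpha!}.
$$
The second term is a GRF independent of $f(x_0)$. Take a small $y\ne0$, and a vector $e$ of a good frame at $y$ with $\partial_ew(y)\ne0$. The variables $f(y)$ and $\partial_ef(y)$ are innovations at $y$, so they are independent. Both are linear forms in $f(x_0)$ and two independent normal variables, and both involve $f(x_0)$. Hence $f(x_0)$ is Gaussian.

By analyticity and connectedness, every value of $f$ lies in the closed span of the independent Gaussian variables $R_\alpha(x_0)$. So $f$ is a GRF, and Theorem 1 is proved. ∎

### 2.3 How many orders are needed

#### Two consecutive orders suffice for $d\ge3$

We show that, for $n\ge2$, isotropy at orders $n$ and $n+1$ implies isotropy at order $n-1$. Repeating this down to order $1$ shows that $\gamma$ is conformal to $g$. Theorem 2(i) then follows from (2.6) and (2.12).

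We work in $\gamma$-orthonormal frames and drop the normalisation $\langle f^2\rangle=1$, which was not used in (2.5). By rescaling $\gamma$ and $f$ with positive functions, we arrange that $G_n=1$ and $G_{n+1}=1$. Write $\mathcal D=\nabla+T$, where $\nabla$ is the Levi-Civita connection of $\gamma$. At orders $n$ and $n+1$, the operators $T_a$ are skew.

We encode them in the polynomials
$$
\tau_{k,a}(\xi,\eta)=T_a\big[(\xi\cdot\eta)^k/k!\big].
$$
Each $\tau_k$ is a vector of polynomials of bidegree $(k,k)$. Skewness makes it *odd*, meaning that $\tau_k(\eta,\xi)=-\tau_k(\xi,\eta)$. The Codazzi equation is $T_a\xi_b-T_b\xi_a=\xi_bT_a-\xi_aT_b$. For $k=n$, it becomes the first of the equations
$$
\partial_\eta\wedge\tau_{k+1}=\xi\wedge\tau_k,\qquad\partial_\xi\wedge\tau_{k+1}=\eta\wedge\tau_k,\tag{2.13}
$$
and the second follows by oddness.

We claim that for $d\ge3$ and any $k\ge0$, the only odd solution $(\tau_k,\tau_{k+1})$ of (2.13) is zero. By (U), $\tau_k=0$ implies $\tau_{k+1}=0$. This settles $k=0$, since an odd constant vanishes. For $k\ge1$, it is enough by induction to construct an odd $\tau_{k-1}$ such that $(\tau_{k-1},\tau_k)$ also solves (2.13).

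Applying $\partial_\eta\wedge$ to the first equation gives $\xi\wedge\partial_\eta\wedge\tau_k=0$, and likewise $\eta\wedge\partial_\xi\wedge\tau_k=0$. By exactness of the Koszul complex, there are polynomial vectors $\nu$ and $\nu'$ with
$$
\partial_\eta\wedge\tau_k=\xi\wedge\nu,\qquad\partial_\xi\wedge\tau_k=\eta\wedge\nu'.
$$
The operators $\partial_\xi\wedge$ and $\partial_\eta\wedge$ anticommute. Applied to $\tau_{k+1}$, this gives $\xi\wedge\eta\wedge(\nu'-\nu)=0$. Hence $\nu'-\nu=u\,\xi+v\,\eta$ with rational functions $u$ and $v$.

Wedging with $\eta$ shows that $u\,(\xi_a\eta_b-\xi_b\eta_a)$ is a polynomial for all $a,b$. For $d\ge3$ these minors have no common factor, so $u$ is a polynomial. The same holds for $v$. The polynomial vector
$$
\tau_{k-1}=\nu+u\,\xi=\nu'-v\,\eta
$$
then solves both equations. It is the only solution, since a polynomial vector parallel to both $\xi$ and $\eta$ vanishes. Uniqueness makes it odd and of bidegree $(k-1,k-1)$, which proves the claim.

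Thus $\mathcal D=\nabla$ at order $n$. By (2.5), the Gauss equation at that order reads
$$
\mathrm{Riem}_{ab}=\xi_a\,(G_{n-1}^{-1}-1)\,\xi_b^*-\xi_b\,(G_{n-1}^{-1}-1)\,\xi_a^*,
$$
where the curvature of $\gamma$ acts as a derivation. Applied to $(\xi\cdot\eta)^n$, it gives
$$
(\xi\cdot\mathrm{Riem}_{ab}\,\eta)\,(\xi\cdot\eta)^{n-1}=(\xi_a\eta_b-\xi_b\eta_a)\,(G_{n-1}^{-1}-1)\big[(\xi\cdot\eta)^{n-1}\big].
$$
The irreducible polynomial $\xi\cdot\eta$ does not divide the minor when $a\ne b$. So $(\xi\cdot\eta)^{n-1}$ divides the last factor, which has the same bidegree and is therefore a constant multiple of it. This says that $G_{n-1}$ is a scalar. ∎

#### Three orders do not suffice for $d=2$

We realise the solution (2.11) by an actual GRF. Take $a_1=0$ and $a_0$ so large that $\varphi$ and $Q$ are positive near $t=1$. Define $s$ by $ds=dt/\varphi$, with $s=0$ at $t=1$, and put $z=(s+i\theta)/2$. The curvature $1-t^{-4/3}$ is not constant.

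*First we construct a kernel with the right derivatives.* Regard the $\Phi_{pq}$ with $p+q\le3$ as a complex frame of an abstract real vector bundle, with inner product (2.7). Equations (2.8), with the terms of order four deleted, define a metric connection on it. The Codazzi equations and (2.9) hold. Since the curvature of the connection is skew, it therefore vanishes outside the block of order three.

Let $K_0(x,y)$ be the inner product of $\Phi_{00}(y)$ with the parallel transport of $\Phi_{00}(x)$ along the coordinate segment. This kernel is smooth and symmetric. The coefficients in (2.8) are real and depend only on $s$, so $K_0$ depends on $\theta$ and $\theta'$ only through $\theta-\theta'$, and is even in it.

Fix a point $o$, and let $\Psi(x)$ be the transport of $\Phi_{00}(x)$ to $o$. For $x$ and $y$ within $\epsilon$ of $o$,
$$
K_0(x,y)=(\Psi(x),\Psi(y))+O(\epsilon^8).
$$
Indeed, the difference is an integral, over a triangle of area $O(\epsilon^2)$, of the curvature taken between two transports of $\Phi_{00}$. The connection changes the order by at most one, so each transport has a component of order three of size $O(\epsilon^3)$.

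For $p+q\le3$, the derivative $\partial^p\bar\partial^q\Psi(o)$ equals $\Phi_{pq}$ plus terms of lower order. Hence any covariance with the same diagonal derivatives as $K_0$, up to order three in each argument, has the innovation covariances (2.7).

*Next we prepare the data at $s=0$.* Add to $K_0$ the terms $\Lambda_k(-|x-y|^2)^k$ for $k=4,5,6$. They leave the diagonal derivatives of total order at most $7$ unchanged. The $k$-th term adds a positive multiple of a Gaussian moment matrix to the block $|\alpha|=|\beta|=k$. For successively large $\Lambda_k$, the matrix $(\partial_x^\alpha\partial_y^\beta K_0)_{|\alpha|,|\beta|\le6}$ is therefore positive definite at $s=0$.

For a symmetric kernel $\mu(s,s')$, let $J[\mu](s)$ be the $4\times4$ matrix with entries $\partial_s^k\partial_{s'}^{l}\mu|_{s'=s}$, for $0\le k,l\le3$. Put
$$
\mu_j=(-\partial_\theta^2)^jK_0\big|_{\theta=\theta'},\qquad\mathsf M_j=J[\mu_j](0)-\varepsilon\sum_{m=1}^4m^{2j}\,\mathbb 1,\qquad j=0,\dots,3.
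$$
Consider the block Hankel matrix built from $\mathsf M_0,0,\mathsf M_1,0,\mathsf M_2,0,\mathsf M_3$. At $\varepsilon=0$ it is, up to changes of sign of basis vectors, a principal submatrix of the positive definite matrix above. For small $\varepsilon>0$ it is thus the Gram matrix of a basis $v_{jk}$ of $\mathbb R^{16}$.

The shift $v_{jk}\mapsto v_{j+1,k}$, defined for $j\le2$, is symmetric on its domain. It extends to a symmetric operator on $\mathbb R^{16}$. Its spectral decomposition gives $\mathsf M_j=\sum_\omega\omega^{2j}W_\omega$, a finite sum with real $\omega$ and positive semidefinite $W_\omega$.

*Finally we build the covariance.* Let $p_\omega$ be the covariance of a random cubic polynomial in $s$ with $J[p_\omega](0)=W_\omega$. Define symmetric kernels $q_1,\dots,q_4$ by the Vandermonde system
$$
\mu_j=\sum_\omega\omega^{2j}p_\omega+\sum_{m=1}^4m^{2j}q_m,\qquad j=0,\dots,3.
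$$
Each matrix $W=J[q_m]$ equals $\varepsilon\mathbb 1$ at $s=0$, so it is positive definite nearby. It satisfies $W_{kl}'=W_{k+1,l}+W_{k,l+1}$ for $k,l\le2$. Define $\lambda(s)\in\mathbb R^4$ by
$$
(W\lambda)_k=W_{3k}'-W_{3,k+1}\quad(k\le2),\qquad(W\lambda)_3=\tfrac12W_{33}'.
$$
Solve $u''''=\sum_k\lambda_ku^{(k)}$ with Gaussian initial data of covariance $W(0)$. The covariance matrix of $(u,u',u'',u''')$ obeys the same linear differential equation as $W$, and so equals it. The covariance $\hat q_m$ of $u$ thus has $J[\hat q_m]=J[q_m]$ near $s=0$.

The kernel
$$
\sum_\omega p_\omega(s,s')\cos\omega(\theta-\theta')+\sum_{m=1}^4\hat q_m(s,s')\cos m(\theta-\theta')
$$
is a covariance on a strip around $s=0$. It has the same diagonal derivatives as $K_0$, up to order three in each argument. This proves Theorem 2(iii). ∎

### 2.4 Summary

Diagonality in two unrelated frames makes the covariance at each order a multiple of (1.1). Consistency between neighbouring points then makes the curvature constant. This happens at second order when $d\ge3$, and at fourth order on surfaces. The multiples must be the numbers $b_n$, and their positivity quantises positive curvature. The growth of the $b_n$ makes the field analytic, and independence makes it Gaussian.

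## 3 Applications

### 3.1 Random potentials on curved field spaces

Consider a hyperbolic field space of curvature $-1/L^2$, and a potential with coherence length $\ell$ and amplitude $h$. Taking $\kappa=-\ell^2/L^2$ gives the covariance
$$
h^2\cosh(r/L)^{-L^2/\ell^2},
$$
where $r$ is now the distance in field space. If an isometry-invariant potential has one good frame, then all its frames are good. By Theorem 1, this is therefore the only such ensemble to which the method of [1] extends. On a sphere of radius $L$, an invariant extension exists only when $L^2/\ell^2$ is an integer.

To sample the field, one draws independent $R_\alpha$ with the variances (2.1). Combining (2.2) and (2.4) gives the expansion in normal coordinates:
$$
F_\kappa(v)=\sum_\alpha\frac{R_\alpha v^\alpha}{\alpha!}\,\cos(\sqrt\kappa\,|v|)^{1/\kappa-|\alpha|}\left(\frac{\sin(\sqrt\kappa\,|v|)}{\sqrt\kappa\,|v|}\right)^{|\alpha|}.
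$$
The curved versions of the shift matrices of [1] can be read off by expanding the scalar factors, and no matrix has to be inverted. The first two cases are
$$
\begin{aligned}
\nabla_a\nabla_bF&=-\delta_{ab}F+R_{ab},\\
\nabla_{(a}\nabla_b\nabla_{c)}F&=-\big(1-\tfrac23\kappa\big)\big(\delta_{ab}\nabla_cF+\delta_{bc}\nabla_aF+\delta_{ca}\nabla_bF\big)+R_{abc}.
\end{aligned}
$$
Given the value and the gradient, the Hessian is a shifted matrix from the Gaussian orthogonal ensemble. Negative curvature widens its spectrum by the factor $\sqrt{1+\ell^2/L^2}$.

In [2], the orders up to two are fixed by hand and only the orders three to five are drawn. One might hope that this leaves room for more ensembles. Theorem 2(i) shows that it does not. For $d\ge3$ and linearly independent derivatives, isotropy at orders four and five forces (2.1) at all orders up to five.

### 3.2 Compact field spaces

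If $g$ is complete, the local isometry $\psi$ is a covering map. The only compact manifolds that carry a field as in Theorem 1 are therefore spheres and real projective spaces. In particular, tori and compact hyperbolic manifolds carry none.

A torus does carry fields with one good frame at each point. If the covariance of a GRF is a product of one-dimensional covariances, its innovations are tensor products of one-dimensional innovations, and the coordinate frame is good. So two frames cannot be replaced by one in Theorem 1.

Nor can "unrelated" be weakened to "distinct". By (2.3), a GRF whose covariance is a product of two of the kernels (1.2) has good frames adapted to the two factors. Its curvature is not constant unless both factors are flat.

## 4 Conclusions

The simplification found in [1] belongs to a one-parameter family, indexed by the curvature of field space, and this family is exhaustive. Independence of the innovations in two unrelated frames at each point determines the local geometry, the covariance and the law of the field.

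Three questions remain open. We have not classified the fields with a single good frame at each point. We do not know whether, on surfaces, isotropy at several consecutive high orders propagates downwards as it does for $d\ge3$. Finally, our innovations are defined by linear prediction, as in [1]. If the conditional means and variances may depend non-linearly on the lower orders, then smooth increasing functions of $F_\kappa$ also qualify, and we have not determined that larger class.
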